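\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bg}{\bar{\gamma}}
\newcommand{\ug}{\underline{g}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Survival and extinction of the optimal portfolio\\ under ratio-type periodic evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fund manager with discount rate $\rho$ is rewarded every $\tau$ units of time on the wealth ratio $X_{T_i}/X_{T_{i-1}}^{\gamma}$, where $0<\gamma<1$. This paper finds the worst long-run growth that such a scheme can induce. We consider markets with convex trading constraints and a Kelly portfolio of growth rate $g^*$, including incomplete stochastic factor models with bounded interest rate and Sharpe ratio. The utility need not be concave, but its slope is bounded below by power functions. If the value function is finite, then for almost every initial capital (for every one under power utility), each optimal wealth process is positive at the evaluation dates and its growth rate along these dates obeys an explicit lower bound. Whatever the utility, the bound is positive exactly when $(1-\gamma)(e^{g^*\tau}-1)>e^{\rho\tau}-1$. For each power utility, no better bound holds across markets. When the inequality is strictly reversed, the optimal fund can tend to zero even in a Black--Scholes market. In that market, for a sufficiently impatient manager whose utility has finite slope at zero, such as an S-shaped or option-type utility, we also find the exact behavior of a small fund. In each period a fixed fraction of it, independent of the utility, is spent on long shots, and this determines the rate of extinction.
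\end{abstract}

\section{Introduction}

Institutional managers are appraised at regular dates, while their investors care about where the fund ends up in the long run. The natural yardstick for the latter is the optimal growth rate of \cite{Kelly56}. A tractable model of the former was proposed by \cite{TZ23}, whose manager collects in each period an S-shaped utility of the difference between the current wealth and a multiple of the previous one. One of their main findings is that the two objectives can conflict severely: for some parameters, eventual ruin of the fund is inevitable.

Partly in response, \cite{WYY23,WYY24a,WYY24b} replaced the difference by the ratio $X_{T_i}/X_{T_{i-1}}^{\gamma}$ and solved the problem for power or logarithmic utility. The last of these papers treats power utility in stochastic factor models with convex trading constraints. It attributes two economic features to the ratio: the optimal portfolio is sustained over the whole infinite horizon, and a low level of wealth amplifies the incentive to take risk. Neither feature can be read off from the existing results. Positivity of wealth is part of the definition of admissibility, and it does not prevent wealth from tending to zero. Moreover, under power utility the optimal proportions in a period do not depend on the wealth at its start.

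In the present paper, we ask when ratio-type evaluation with $0<\gamma<1$ keeps the fund alive. The answer compares the manager's discount rate $\rho$ with the growth rate $g^*$ of the constrained Kelly portfolio:
\begin{equation}\label{survival}
(1-\gamma)\big(e^{g^*\tau}-1\big)>e^{\rho\tau}-1 .
\end{equation}
Neither the manager's attitude to risk nor any other feature of the market appears in this condition. We prove three theorems.

\emph{A growth bound} (Theorem \ref{thm:main}). Suppose that the market is convex and has a Kelly portfolio with subexponential one-period returns, that the value function is finite, and that the slope of the utility at $p$ is at least a constant times $p^{\alpha-1}$ for some $\alpha\le1$. Different exponents at zero and at infinity are allowed, and no concavity or smoothness is required. Then, for almost every initial capital, no optimal fund goes bankrupt, and its growth rate is almost surely at least the root $\ug\le g^*$ of
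\begin{equation}\label{ramsey}
e^{(\rho-\alpha(1-\gamma)\ug)\tau}=\gamma+(1-\gamma)e^{(g^*-\ug)\tau},
\end{equation}
with $\ug=g^*$ if there is no such root. We have $\ug>0$ if and only if \eqref{survival} holds.

\emph{The mechanism of extinction} (Theorem \ref{thm:BS}). Consider the Black--Scholes model with cone constraints, a discount rate above an explicit level, and a continuous utility with finite slope at zero that grows at most like a power smaller than one. As the fund becomes small, the manager invests a fraction $s^*<1$ of it in the Merton portfolio with relative risk aversion $\gamma$, and spends the rest on claims that pay off with vanishing probability. The fraction $s^*$ solves an explicit equation that does not involve the utility. This is a rigorous form of the amplification effect suggested in \cite{WYY24b}, and it gives the exact rate of extinction.

\emph{Sharpness} (Theorem \ref{thm:sharp}). For each power utility, $\ug$ cannot be replaced by a larger function of $g^*$. If \eqref{survival} is strictly reversed, there is a single Black--Scholes market with Kelly rate $g^*$ in which every manager of the preceding paragraph drives the fund to zero with positive probability. In that market, a power-utility manager with $\alpha$ close to one does so almost surely. Hence the threshold \eqref{survival} is exact already within the model of \cite{WYY24b}.

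On one hand, these results belong to the literature on non-concave incentives. Risk shifting over a single period was studied by \cite{Carpenter00} and \cite{Reichlin13}, among others. \cite{PW09} and \cite{GO16} showed that a long horizon tempers it under high-water-mark fees. Periodic evaluation with non-concave rewards has recently been extended to liquidation, position limits and rebalancing costs by \cite{Qin26} and \cite{BSY26}. These periodic models are homogeneous in the size of the fund, so their optimal strategies do not depend on it. A ratio with $\gamma<1$ and a general utility has no such homogeneity. We know of no earlier growth bound for periodic evaluation that holds across markets and utilities.

On the other hand, comparing a discount rate with a rate of return is classical in models with consumption. At $\gamma=0$, equation \eqref{ramsey} becomes the rule $\ug=(g^*-\rho)/(1-\alpha)$ associated with \cite{Ramsey28}. The idea of deducing long-run behavior from a bound on discounted marginal utility comes from \cite{CW00} and from the market selection results of \cite{Sandroni00} and \cite{BE06}. One-sided derivatives were used in non-convex growth models by \cite{KR07}. Our manager cannot withdraw any money. A rule of Ramsey's type nevertheless governs the worst case, because long shots convert the capital of the fund into current reward and so play the role of consumption.

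Two difficulties arise. First, in a general market with a non-concave utility, we have neither a dual characterization nor a differentiable value function. Our substitute is a pathwise construction. A small amount of extra capital is divided in each period between the manager's own strategy and the Kelly portfolio, in such a way that every performance ratio improves in every state. Relative to the fund, this reserve is multiplied in each period by $\gamma+(1-\gamma)G_i/R_i$ to first order, where $R_i$ and $G_i$ are the returns of the fund and of the Kelly portfolio. A fund that grows too slowly would therefore give capital an infinite marginal value. Second, in the Black--Scholes model the optimal returns lose part of their price in the limit of small wealth. We identify the lost part by splitting the one-period problem into a linear and a concave component.

The paper proceeds as follows. Section \ref{sec:model} describes the markets and the periodic evaluation problem. Section \ref{sec:reserve} constructs the reserve portfolio, and Section \ref{sec:main} deduces the growth bound. Section \ref{sec:BS} treats small funds in the Black--Scholes model. Section \ref{sec:sharp} proves sharpness, and Section \ref{sec:num} gives numerical values. Two technical proofs are deferred to Appendix \ref{app}.

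\section{Market Model and Problem Formulation}\label{sec:model}

We work on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\Pb)$. The evaluation dates are $T_i=i\tau$ with $\tau>0$, and $\E_i$ denotes conditional expectation given $\mathcal F_{T_i}$. Only the gross returns between evaluation dates enter the criterion. We therefore describe a market by a set $\mathcal R$ of attainable return sequences $R=(R_i)_{i\ge1}$, where $R_i$ is $\mathcal F_{T_i}$-measurable with values in $[0,\infty)$. From the initial capital $x>0$, the wealth at $T_n$ is $X_n:=xR_1\cdots R_n$. Bankruptcy is not excluded in advance.

\begin{Assumption}\label{ass:market}
\emph{(i)} If $R,R'\in\mathcal R$ and each $\omega_i\in[0,1]$ is $\mathcal F_{T_{i-1}}$-measurable, then the sequence $((1-\omega_i)R_i+\omega_iR_i')_{i\ge1}$ belongs to $\mathcal R$.

\emph{(ii)} There is $G\in\mathcal R$ with $G_i>0$ and $\E_{i-1}[R_i/G_i]\le1$ for all $R\in\mathcal R$ and $i\ge1$.

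\emph{(iii)} Almost surely, $n^{-1}\log G_n\to0$, and
$g^*:=\liminf_{n\to\infty}T_n^{-1}\log(G_1\cdots G_n)$ is finite.
\end{Assumption}

The sequence $G$ consists of the returns of the Kelly, or num\'eraire, portfolio; see \cite{AC88}, and \cite{KK07} for its existence in semimartingale models with convex constraints. We call $g^*$ the Kelly rate. It may be random, as no Markov or ergodic property is assumed.

Our leading example is the stochastic factor model. Let $W$ be a $d$-dimensional Brownian motion and $Y$ a progressively measurable factor process, possibly driven by other noise as well. Let $r(\cdot)$, $\mu(\cdot)$ and $\sigma(\cdot)$ be continuous with $\sigma$ invertible, and suppose that $r$ and the Sharpe ratio $\theta:=\sigma^{-1}(\mu-r\mathbf 1)$ are bounded. Let $K\subset\mathbb R^d$ be closed and convex with $0\in K$. A strategy is a $K$-valued progressively measurable process $\pi$ such that $\sigma(Y)^{\T}\pi$ is locally square-integrable, and its wealth solves
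\begin{equation}\label{wealth}
dX^\pi_t=X^\pi_t\big[\big(r(Y_t)+\pi_t^{\T}\sigma(Y_t)\theta(Y_t)\big)dt+\pi_t^{\T}\sigma(Y_t)dW_t\big].
\end{equation}
Here $\mathcal R$ consists of the sequences $(X^\pi_{T_i}/X^\pi_{T_{i-1}})_{i\ge1}$. This contains the model of \cite{WYY24b} whenever holding only the bond is allowed. Let $\hat\theta(y)$ be the projection of $\theta(y)$ on $\sigma(y)^{\T}K$, and put $\hat\pi:=(\sigma^{\T})^{-1}\hat\theta$.

\begin{prop}\label{prop:factor}
The stochastic factor model satisfies Assumption \ref{ass:market}, with $G$ generated by $\hat\pi(Y)$ and
\[
g^*=\liminf_{t\to\infty}\frac1t\int_0^t\Big(r+\hat\theta^{\T}\theta-\frac12\|\hat\theta\|^2\Big)(Y_s)\,ds .
\]
\end{prop}

\begin{proof}
Splitting the wealth at $T_{i-1}$ between two strategies and running both until $T_i$ gives proportions that are, at each time, a convex combination of the two. This proves (i). By It\^o's formula, $X^\pi/X^{\hat\pi}$ has drift rate $(\sigma^{\T}\pi-\hat\theta)^{\T}(\theta-\hat\theta)$, which is nonpositive by the projection property. Hence it is a positive supermartingale, and (ii) follows. Since $0\in K$, we have $\|\hat\theta\|\le\|\theta\|$. Thus $\sup_n\E[(\log G_n)^2]<\infty$, and the Borel--Cantelli lemma gives $n^{-1}\log G_n\to0$. Finally, $t^{-1}\int_0^t\hat\theta(Y_s)^{\T}dW_s\to0$, which yields the formula.
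\end{proof}

Throughout the paper, we fix $\gamma\in(0,1)$ and $\rho>0$, and write
\[
\bg:=1-\gamma,\qquad \delta:=e^{-\rho\tau}.
\]
The performance in the $i$-th period is
\[
P_i:=X_{i-1}^{\bg}R_i ,
\]
which equals $X_i/X_{i-1}^{\gamma}$ before bankruptcy and zero afterwards. The benchmark growth rate $\kappa$ of \cite{WYY24b} only multiplies $P_i$ by a constant. We absorb it into the utility, which affects none of our assumptions. The manager's value function is
\begin{equation}\label{problem}
V(x):=\sup_{R}\ \E\bigg[\sum_{i=1}^\infty\delta^iU(P_i,Y_{T_i})\bigg],
\end{equation}
where $Y$ is an adapted process and the supremum is over all $R\in\mathcal R$ with $\sum_i\delta^i\E[U(P_i,Y_{T_i})_-]<\infty$. The utility $U$ is measurable, and $U(\cdot,y):[0,\infty)\to[-\infty,\infty)$ is nondecreasing and finite on $(0,\infty)$. In Sections \ref{sec:reserve} and \ref{sec:main}, the only further requirement is a lower bound on its slope.

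\begin{Assumption}\label{ass:U}
There are $c>0$ and $\alpha_0,\alpha_\infty\in(-\infty,1]$ such that, with $\ell(p):=p^{\alpha_0-1}$ for $0<p\le1$ and $\ell(p):=p^{\alpha_\infty-1}$ for $p\ge1$,
\begin{equation}\label{slope}
U(p',y)-U(p,y)\ge c\,(p'-p)\,\ell(p')\qquad\text{for all }0\le p<p'\text{ and all }y .
\end{equation}
\end{Assumption}

As $\ell$ is nonincreasing, \eqref{slope} holds whenever $\partial_pU\ge c\,\ell$ almost everywhere. The utility $\frac1\alpha p^\alpha h(y)$ of \cite{WYY24b}, in which $h$ is bounded away from zero, satisfies it with $\alpha_0=\alpha_\infty=\alpha$. For $q\in(0,1)$ and $k>0$, the S-shaped utility
\begin{equation}\label{Sshape}
U(p)=k-k(1-p)^q\quad(p\le1),\qquad U(p)=k+(p-1)^q\quad(p\ge1)
\end{equation}
satisfies it with $\alpha_0=1$ and $\alpha_\infty=q$. So does $(1+k_1p+k_2(p-1)_+)^q$ with $k_1>0$ and $k_2\ge0$, which combines a proportional fee with an option-type fee. Upward jumps, such as bonuses, are allowed.

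We call $x>0$ \emph{regular} if $V(x)$ is finite and
\[
D(x):=\liminf_{h\downarrow0}\frac{V(x+h)-V(x)}{h}<\infty .
\]

\begin{lem}\label{lem:regular}
Suppose that $V$ is finite on $(0,\infty)$. Then almost every $x$ is regular. Every $x$ is regular if there is $N\in\mathbb R$ with $U(tp,y)\le t^NU(p,y)$ for all $t\ge1$, $p\ge0$ and $y$, and in particular if $U(p,y)=\frac1\alpha p^\alpha h(y)$.
\end{lem}

\begin{proof}
For fixed $R$, replacing $x$ by $tx$ multiplies every $P_i$ by $t^{\bg}$. Hence $V$ is nondecreasing, and so it is differentiable almost everywhere. Under the additional condition, $V(tx)\le t^{N\bg}V(x)$ for $t\ge1$.
\end{proof}

\section{Auxiliary Reserve Portfolio}\label{sec:reserve}

The following proposition is the only place where optimality enters the proof of the growth bound. It compares an optimal strategy with one that starts from slightly more capital and performs better at every date in every state. Because the comparison is pathwise, the curvature of $U$ plays no role.

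\begin{prop}\label{prop:reserve}
Let Assumption \ref{ass:market} hold, and let \eqref{slope} hold with some positive, continuous and nonincreasing function $\ell$ on $(0,\infty)$. If $x$ is regular and $R$ is optimal for $x$, then $R_i>0$ for all $i$ almost surely. Moreover, with $\Pi_0:=1$ and
\[
\Pi_n:=\prod_{i=1}^n\Big(\gamma+\bg\,\frac{G_i}{R_i}\Big),
\]
we have
\begin{equation}\label{key}
c\,\E\bigg[\sum_{n=0}^\infty\delta^{n+1}\,\ell(P_{n+1})\,G_{n+1}\,X_n^{\bg}\,\Pi_n\bigg]\le\frac{xD(x)}{\bg}<\infty .
\end{equation}
\end{prop}

\begin{proof}
Put $w_i:=X_i^{\bg}$. Then $P_i=w_{i-1}R_i$ and
\begin{equation}\label{CD}
w_i=w_{i-1}R_i^{\bg}=w_{i-1}^{\gamma}P_i^{\bg}.
\end{equation}
For $\eps>0$, we start a second fund from $x_\eps:=(w_0+\eps)^{1/\bg}$ and mark its quantities with a superscript $\eps$. Let $\Delta_i:=w_i^\eps-w_i$, so that $\Delta_0=\eps$. Given $\Delta_{i-1}>0$, define
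\[
R_i^\eps:=\frac{w_{i-1}}{w_{i-1}+\Delta_{i-1}}\,R_i+\frac{\Delta_{i-1}}{w_{i-1}+\Delta_{i-1}}\,G_i .
\]
Applying \eqref{CD} to both funds, we obtain
\begin{equation}\label{recursion}
P_i^\eps=P_i+\Delta_{i-1}G_i,\qquad
\Delta_i=(w_{i-1}+\Delta_{i-1})^{\gamma}(P_i+\Delta_{i-1}G_i)^{\bg}-w_{i-1}^\gamma P_i^{\bg}>0 .
\end{equation}
The construction thus continues forever, and $R^\eps\in\mathcal R$ by Assumption \ref{ass:market}(i). Since $P^\eps_i>P_i$, the sequence $R^\eps$ is admissible for $x_\eps$. The optimality of $R$ and \eqref{slope} give
\begin{equation}\label{compare}
\frac{V(x_\eps)-V(x)}{\eps}\ge c\,\E\bigg[\sum_{n=0}^\infty\delta^{n+1}\,\ell(P_{n+1}+\Delta_nG_{n+1})\,G_{n+1}\,\frac{\Delta_n}{\eps}\bigg].
\end{equation}
Along a suitable sequence $\eps\downarrow0$, the left-hand side tends to $xD(x)/(\bg w_0)$. All terms on the right are nonnegative, so Fatou's lemma applies.

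By \eqref{recursion} and induction, $\Delta_n\to0$ pointwise for each $n$. On $\{X_n>0\}$, a first-order expansion of \eqref{recursion} gives
\[
\frac{\Delta_i}{w_i}=\frac{\Delta_{i-1}}{w_{i-1}}\Big(\gamma+\bg\,\frac{G_i}{R_i}+o(1)\Big),\quad i\le n,
\qquad\text{and hence}\qquad
\frac{\Delta_n}{\eps}\to\frac{w_n}{w_0}\,\Pi_n .
\]
On $\{X_{n-1}>0,\,R_n=0\}$, we have $\Delta_n\ge w_{n-1}^\gamma(\Delta_{n-1}G_n)^{\bg}$. Here $\Delta_{n-1}/\eps$ has a positive limit and $\bg<1$, so $\Delta_n/\eps\to\infty$. The $n$-th term in \eqref{compare} then tends to infinity on this event, which must therefore be null. Thus all returns are positive almost surely, and \eqref{key} follows from \eqref{compare}.
\end{proof}

\section{Main Results on Long-Run Growth}\label{sec:main}

We first define the guaranteed growth rate and determine its sign. The main theorem then follows from the fact that the terms of the series in \eqref{key} tend to zero.

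Let $a(g):=\alpha_0g$ for $g\le0$ and $a(g):=\alpha_\infty g$ for $g\ge0$, and put
\[
\psi(z):=\frac1\tau\log\big(\gamma+\bg e^{z\tau}\big),\qquad
\Lambda(g,g'):=\bg\,a(g)+\psi(g'-g).
\]
Condition \eqref{survival} says precisely that $\psi(g^*)>\rho$.

\begin{lem}\label{lem:rate}
The function $\Lambda(g,g')$ is continuous and increasing in $g'$. It is strictly decreasing in $g\in(-\infty,g']$ and tends to infinity as $g\to-\infty$. Let $\ug$ be the unique root of $\Lambda(\cdot,g^*)=\rho$ in $(-\infty,g^*]$ if $\bg a(g^*)\le\rho$, and let $\ug:=g^*$ otherwise. Then $\Lambda(g,g^*)>\rho$ for all $g<\ug$, and $\ug$ has the same sign as $\psi(g^*)-\rho$.
\end{lem}

\begin{proof}
The function $\psi$ is increasing and strictly convex, with $\psi(0)=0$, $\psi'(0)=\bg$ and $\psi'(\infty)=1$. The slopes of $\bg a$ are at most $\bg$. This proves all claims but the last. If $g^*\le0$, both $\ug$ and $\psi(g^*)-\rho$ are negative. If $g^*>0$, the last claim follows from $\Lambda(0,g^*)=\psi(g^*)$ and the strict monotonicity.
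\end{proof}

When $\alpha_0=\alpha_\infty=\alpha$, the equation $\Lambda(\ug,g^*)=\rho$ is \eqref{ramsey}, and we write $\ug_\alpha$ for $\ug$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:market} and \ref{ass:U} hold, let $x$ be regular, and let $X$ be any optimal wealth process for \eqref{problem}. Then, almost surely, $X_n>0$ for all $n$ and
\begin{equation}\label{bound}
\ug\ \le\ \liminf_{n\to\infty}\frac{\log X_n}{T_n}\ \le\ g^* .
\end{equation}
In particular, $X_n\to\infty$ exponentially fast, almost surely on the event where \eqref{survival} holds.
\end{thm}

\begin{proof}
Positivity is part of Proposition \ref{prop:reserve}. Put
\[
\xi_n:=\frac{\log X_n}{T_n},\qquad g_n:=\frac{\log(xG_1\cdots G_n)}{T_n}.
\]
The process $X_n/(G_1\cdots G_n)$ is a nonnegative supermartingale, so it is almost surely bounded. This gives the upper bound in \eqref{bound}.

For the lower bound, we estimate the terms in \eqref{key}. Assumption \ref{ass:market}(ii) gives $\Pb(R_n>n^2G_n)\le n^{-2}$. By the Borel--Cantelli lemma, almost surely for all large $n$,
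\[
P_{n+1}\le X_n^{\bg}\,(n+1)^2G_{n+1}.
\]
The function $z\mapsto\log\ell(e^z)=a(z)-z$ is nonincreasing, Lipschitz and positively homogeneous. Since $\log G_{n+1}=o(n)$, it follows that
\[
\log\big(\ell(P_{n+1})G_{n+1}X_n^{\bg}\big)\ge T_n\,\bg\,a(\xi_n)-o(n).
\]
By the convexity of $\psi$,
\[
\log\Pi_n=\tau\sum_{i=1}^n\psi\Big(\frac1\tau\log\frac{G_i}{R_i}\Big)\ge T_n\,\psi(g_n-\xi_n).
\]
Therefore
\begin{equation}\label{term}
\log\big(\delta^{n+1}\ell(P_{n+1})G_{n+1}X_n^{\bg}\Pi_n\big)\ge T_n\big(\Lambda(\xi_n,g_n)-\rho\big)-o(n).
\end{equation}
The series in \eqref{key} converges almost surely, so $\limsup_n\Lambda(\xi_n,g_n)\le\rho$ almost surely.

Fix a path with this property, and suppose that $\liminf_n\xi_n<g<\ug$ for some $g$. By Lemma \ref{lem:rate}, there is $g'\in(g,g^*)$ with $\Lambda(g,g')>\rho$. For infinitely many $n$ we have both $\xi_n<g$ and $g_n>g'$, and then
\[
\Lambda(\xi_n,g_n)\ge\Lambda(\xi_n,g')\ge\Lambda(g,g')>\rho .
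\]
This contradiction proves \eqref{bound}. The last assertion follows from Lemma \ref{lem:rate}.
\end{proof}

\begin{rem}
The theorem concerns every optimizer and does not assert that one exists. For power utility in stochastic factor models, existence is the subject of Theorem 6.1 in \cite{WYY24b}. By Proposition \ref{prop:factor} and Lemma \ref{lem:regular}, \eqref{bound} holds there for every initial capital when $0\in K$. For non-concave utilities in the Black--Scholes model, existence is proved in Proposition \ref{prop:fixed} under Assumption \ref{ass:BS}. If equality holds in \eqref{survival}, the theorem excludes exponential decay but does not decide survival.
\end{rem}

\begin{rem}
For $z>0$, $\psi(z)$ is the logarithm of the power mean of order $\tau$ of $1$ and $e^z$. It therefore increases strictly from $\bg z$ to $z$ as $\tau$ runs over $(0,\infty)$. Consequently, $\ug$ is nondecreasing in the length of the evaluation period. Condition \eqref{survival} fails for all $\tau$ if $g^*\le\rho$, and it holds for all $\tau$ if $(1-\gamma)g^*\ge\rho$. In the remaining case, it holds exactly when $\tau$ exceeds the unique positive value at which its two sides agree.
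\end{rem}

\begin{rem}
In the stochastic factor model, the conclusion that $X_n\to\infty$ under \eqref{survival} holds for any $\ell$ as in Proposition \ref{prop:reserve}, and so covers exponential utility. Indeed, $\E_n[G_{n+1}]$ is bounded, so there is a constant $M_1$ with $\Pb(R_{n+1}\le M_1\,|\,\mathcal F_{T_n})\ge\frac12$ for all $n$. Suppose that $X_n\le M$ infinitely often. The conditional Borel--Cantelli lemma gives a subsequence along which also $R_{n+1}\le M_1$, so that $\ell(P_{n+1})$ stays away from zero. Along it, \eqref{term} holds with $\alpha_0=\alpha_\infty=1$. The last step of the proof then gives $\liminf\xi_n\ge\ug_1>0$ along this subsequence, contradicting $X_n\le M$.
\end{rem}

\section{Constructive Arguments for Small Funds in the Black--Scholes Model}\label{sec:BS}

We now show how an optimal manager actually drains a fund. Proposition \ref{prop:fixed} reduces \eqref{problem} to a one-period problem with a modified utility, following the fixed point and verification scheme of \cite{TZ23} and \cite{WYY23}. Lemma \ref{lem:lottery} shows that the best current reward obtainable from a small budget is asymptotically linear in the budget. Lemma \ref{lem:split} combines this linear part with the concave continuation value, and Theorem \ref{thm:BS} draws the long-run conclusions.

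Consider the model \eqref{wealth} with constant coefficients and a closed convex cone $K$, and assume that $\vartheta:=\|\hat\theta\|>0$. For a cone, $\hat\theta^{\T}\theta=\vartheta^2$, so $g^*=r+\vartheta^2/2$. The variable $Z_i:=1/G_i$ is independent of $\mathcal F_{T_{i-1}}$, and $\log Z_i$ is normal with mean $-g^*\tau$ and variance $\vartheta^2\tau$. Write $Z:=Z_1$, and let $\mathcal B$ be the set of random variables $R\ge0$ with $\E[ZR]\le1$. By H\"older's inequality,
\begin{equation}\label{moments}
m_q:=\sup_{R\in\mathcal B}\E[R^q]=\big(\E[Z^{-q/(1-q)}]\big)^{1-q}=e^{\zeta(q)\tau},\qquad
\zeta(q):=rq+\frac{q\vartheta^2}{2(1-q)},\quad 0<q<1 .
\end{equation}
Put $m:=m_{\bg}$. This supremum is attained by
\[
R^\circ:=Z^{-1/\gamma}\big/\E\big[Z^{1-1/\gamma}\big],
\]
the return of the Merton portfolio $\hat\pi/\gamma$.

Every $R\in\mathcal R$ satisfies $\E_{i-1}[Z_iR_i]\le1$. Conversely, let $\varphi(w,z)>0$ be measurable and nonincreasing in $z$, with $\E[Z\varphi(w,Z)]=1$ for all $w>0$. Then $R_i=\varphi(X_{i-1}^{\bg},Z_i)$ defines an element of $\mathcal R$. Indeed, the bond and the Kelly portfolio form a complete market with one-period state price density $Z_i$. A positive claim that is nondecreasing in $G_i$ is replicated with a nonnegative holding of the Kelly portfolio, and nonnegative multiples of $\hat\pi$ lie in $K$. This reduction goes back to \cite{XS92} and \cite{CK92}.

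Let $\mathcal H$ be the class of continuous nondecreasing functions $H:[0,\infty)\to[0,\infty)$ with $H(0)=0$ that do not attain their supremum and satisfy $H(t)\le C(1+t^q)$ for some $C>0$ and $q\in(0,1)$.

\begin{Assumption}\label{ass:BS}
The utility $U$ does not depend on $y$ and belongs to $\mathcal H$, and $\rho>\zeta(1-\gamma)$.
\end{Assumption}

Assumption \ref{ass:U} is not imposed in this section, so $U$ may be flat below a hurdle. We do not treat the case $\rho\le\zeta(1-\gamma)$. The next lemma is the pointwise Lagrangian method of \cite{Carpenter00} and \cite{Reichlin13}. A proof is given in Appendix \ref{app:static}.

\begin{lem}\label{lem:static}
For $H\in\mathcal H$ and $z>0$, let $J_H(z)$ be the smallest maximizer of $t\mapsto H(t)-zt$. Then $J_H$ is nonincreasing with $J_H(\infty)=0$, and the maximizer is unique for all but countably many $z$. The function $\chi(\lambda):=\E[ZJ_H(\lambda Z)]$ is a continuous decreasing bijection of $(0,\infty)$. For $b>0$ and $\lambda=\chi^{-1}(b)$, the variable $J_H(\lambda Z)$ is the unique maximizer of $\E[H(R)]$ subject to $R\ge0$ and $\E[ZR]\le b$. The maximal value is concave in $b$, with derivative $\chi^{-1}(b)$.
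\end{lem}

In particular, the one-period value
\[
u(w):=\sup_{R\in\mathcal B}\E[U(wR)]
\]
is positive, increasing and concave on $(0,\infty)$. Hence
\begin{equation}\label{uconcave}
(t\wedge1)\,u(w)\le u(tw)\le(1+t)\,u(w),\qquad t\ge0 .
\end{equation}
Let $\mathcal C$ be the set of continuous nondecreasing functions $f$ on $[0,\infty)$ with $f(0)=0$ and $\|f\|:=\sup_w|f(w)|/(1+w)<\infty$. It is a complete metric space under this norm. Define
\[
\Psi f(w):=\delta\sup_{R\in\mathcal B}\E\big[U(wR)+f(wR^{\bg})\big].
\]

\begin{prop}\label{prop:fixed}
Under Assumption \ref{ass:BS}, $\Psi$ has a unique fixed point $v\in\mathcal C$, and $V(x)=v(x^{\bg})$. For $w>0$, put
\[
H_w(t):=U(wt)+v(wt^{\bg}),\qquad \varphi(w,z):=J_{H_w}(\lambda_wz),
\]
where $\lambda_w$ is determined by $\E[Z\varphi(w,Z)]=1$. Then $\varphi>0$, and $R_i=\varphi(X_{i-1}^{\bg},Z_i)$ is the unique optimal return sequence. Moreover,
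\begin{equation}\label{sandwich}
\delta u\le v\le Lu,\qquad L:=\frac{2}{1-\delta(1\vee m)} .
\end{equation}
\end{prop}

\begin{proof}
Let $f\in\mathcal C$. By \eqref{moments}, $\mathcal B$ is tight, and the variables $U(wR)+f(wR^{\bg})$ are uniformly integrable for $R\in\mathcal B$ and bounded $w$. Hence $\Psi f$ is continuous, and \eqref{moments} shows that $\Psi f\in\mathcal C$. Since $\E[1+wR^{\bg}]\le(1\vee m)(1+w)$, the map $\Psi$ is a contraction with constant $\delta(1\vee m)<1$. Its fixed point satisfies $v\ge\Psi0=\delta u$.

We have $H_w\in\mathcal H$, and \eqref{uconcave} gives
\begin{equation}\label{Hlower}
H_w(t)\ge\delta u(w)\,t^{\bg},\qquad 0\le t\le1 .
\end{equation}
Thus $H_w$ has infinite slope at zero, and $\varphi>0$. The smallest maximizer $J_{H_w}(z)$ is lower semicontinuous in $(w,z)$, and $\lambda_w>\lambda$ if and only if $\E[ZJ_{H_w}(\lambda Z)]>1$. So $\varphi$ is measurable and defines an element of $\mathcal R$.

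Now take any $R\in\mathcal R$, and write $w_i=X_i^{\bg}$. With $w=w_{i-1}$,
\begin{equation}\label{lagrange}
H_w(R_i)\le H_w(\varphi(w,Z_i))+\lambda_wZ_i\big(R_i-\varphi(w,Z_i)\big).
\end{equation}
Taking conditional expectations gives $\delta\,\E_{i-1}[U(P_i)+v(w_i)]\le v(w_{i-1})$, with equality if and only if $R_i=\varphi(w_{i-1},Z_i)$ almost surely. Hence
\[
\E\bigg[\sum_{i=1}^n\delta^iU(P_i)+\delta^nv(w_n)\bigg]
\]
is nonincreasing in $n$, and it is constant only for the stated sequence. Since $\E[w_n]\le w_0m^n$, we have $\delta^n\E[v(w_n)]\to0$. This proves optimality, uniqueness and $V(x)=v(x^{\bg})$.

Finally, the analogue of \eqref{lagrange} for $t\mapsto U(wt)$ gives $\E_{i-1}[U(P_i)]\le u(w_{i-1})$. By \eqref{uconcave},
\[
v(w_0)\le\sum_{i\ge1}\delta^i\,\E[u(w_{i-1})]\le u(w_0)\sum_{i\ge1}\delta^i(1+m^{i-1})\le Lu(w_0).\qedhere
\]
\end{proof}

We now consider utilities with finite slope at zero, in the sense that
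\begin{equation}\label{finiteslope}
z_0:=\sup_{p>0}U(p)/p<\infty .
\end{equation}
Examples are \eqref{Sshape}, the option-type reward $(1+(p-1)_+)^q-1$, and $1-e^{-p}$.

\begin{lem}\label{lem:lottery}
Let Assumption \ref{ass:BS} and \eqref{finiteslope} hold. As $w\downarrow0$, we have $u(w)/w\to\infty$ and $u(tw)/u(w)\to t$ for each $t\ge0$. Moreover, there is $\bar w>0$ such that
\begin{equation}\label{potter}
u(tw)\le2\sqrt t\,u(w),\qquad 0\le t\le1,\quad 0<w\le\bar w .
\end{equation}
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:static} to $H=U$, so that $u'=\chi^{-1}$. Since $u=\Psi0/\delta$ is continuous with $u(0)=0$, we have $u(w)/w\ge u'(w)\to\infty$. By \eqref{finiteslope}, $J_U=0$ on $[z_0,\infty)$. Hence
\[
\chi(\lambda)=\E[Z]\int_{-\infty}^{\log z_0}J_U(e^z)\,\phi(z-\log\lambda)\,dz,
\]
where $\phi$ is the Gaussian density of $\log Z$ under the measure $Z\,d\Pb/\E[Z]$. For $k>1$, we have $\phi(z-\log k)/\phi(z)\to0$ as $z\to-\infty$. Therefore $\chi(k\lambda)/\chi(\lambda)\to0$ as $\lambda\to\infty$.

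Fix $t\in(0,1)$. For small $w$ we get $\chi(ku'(w))<tw$, and so $u'(w)\le u'(tw)\le ku'(w)$. As $k>1$ is arbitrary, $u'(tw)/u'(w)\to1$, and l'H\^opital's rule gives $u(tw)/u(w)\to t$. The case $t>1$ follows by taking reciprocals. Finally, $u(w/4)\le u(w)/2$ for all small $w$, and iterating this inequality yields \eqref{potter}.
\end{proof}

Thus the value of a small budget comes from rare large payoffs, and it is asymptotically proportional to the amount spent on them. This suggests that, in units of $u(w)$, the one-period problem converges to
\[
\Phi(A):=\max_{0\le s\le1}\big\{1-s+Am\,s^{\bg}\big\},\qquad A\ge0,
\]
where $s$ is the fraction of the fund that is kept for the future. The next lemma makes this precise. Its proof is given in Appendix \ref{app:split}.

\begin{lem}\label{lem:split}
Let $F_k,Q_k:[0,\infty)\to[0,\infty)$ be nondecreasing, with $Q_k(t)\le L(1+t^{\bg})$. Suppose that, as $k\to\infty$,
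\[
F_k(t)\to0\quad(t\ge0),\qquad\sup_{R\in\mathcal B}\E[F_k(bR)]\to b\quad(0\le b\le1).
\]
Put $S_k:=\sup_{R\in\mathcal B}\E[F_k(R)+Q_k(R)]$, and let $A>0$.
\begin{itemize}
\item[\emph{(i)}] If $\liminf_kQ_k(t)\ge At^{\bg}$ for all $t$, then $\liminf_kS_k\ge\Phi(A)$.
\item[\emph{(ii)}] If $\limsup_kQ_k(t)\le At^{\bg}$ for all $t$, then $\limsup_kS_k\le\Phi(A)$.
\item[\emph{(iii)}] If both conditions hold and $\bg Am<1$, then any maximizers $R^{(k)}$ for $S_k$ converge in probability to $(\bg Am)^{1/\gamma}R^\circ$.
\end{itemize}
\end{lem}

The map $\delta\Phi$ is a contraction of $[0,\infty)$ with constant $\delta m<1$. Let $A^*\ge\delta$ be its fixed point. If $\bg A^*m\ge1$, the maximum in $\Phi(A^*)$ would be attained at $s=1$, giving $A^*=\delta mA^*$, which is impossible. So the maximizer is $s^*:=(\bg A^*m)^{1/\gamma}\in(0,1)$, and the equation $A^*=\delta\Phi(A^*)$ becomes
\begin{equation}\label{sstar}
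\frac{(s^*)^{\gamma}}{1-\gamma+\gamma s^*}=e^{-(\rho-\zeta(1-\gamma))\tau}.
\end{equation}
The left-hand side increases strictly from $0$ to $1$ as $s^*$ runs over $(0,1)$, so \eqref{sstar} determines $s^*$. Define
\begin{equation}\label{g0}
g_0:=\frac1\tau\E[\log(s^*R^\circ)]=r+\frac{(2\gamma-1)\vartheta^2}{2\gamma^2}+\frac{\log s^*}{\tau}.
\end{equation}

\begin{thm}\label{thm:BS}
Let Assumption \ref{ass:BS} and \eqref{finiteslope} hold, and let $X$ be the optimal wealth process.
\begin{itemize}
\item[\emph{(i)}] As $w\downarrow0$, the optimal return $\varphi(w,Z)$, whose price is $1$, converges in probability to $s^*R^\circ$, whose price is $s^*<1$.
\item[\emph{(ii)}] For every $x>0$, $T_n^{-1}\log X_n\to g_0$ almost surely on $\{X_n\to0\}$.
\item[\emph{(iii)}] If $g_0>0$, then $\Pb(X_n\to0)=0$ for every $x>0$. If $g_0<0$, then $\Pb(X_n\to0)>0$ for every $x>0$, and this probability tends to $1$ as $x\downarrow0$.
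\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: the limit of the optimal return.} Let $A^-$ and $A^+$ be the lower and upper limits of $v(w)/u(w)$ as $w\downarrow0$. They lie in $[\delta,L]$ by \eqref{sandwich}. Given a sequence $w^{(k)}\downarrow0$, put
\[
F_k(t):=\frac{U(w^{(k)}t)}{u(w^{(k)})},\qquad Q_k(t):=\frac{v(w^{(k)}t^{\bg})}{u(w^{(k)})},
\qquad\text{so that}\qquad \delta S_k=\frac{v(w^{(k)})}{u(w^{(k)})} .
\]
By \eqref{uconcave}, \eqref{sandwich}, \eqref{finiteslope} and Lemma \ref{lem:lottery}, the hypotheses of Lemma \ref{lem:split} hold, and all limit points of $Q_k(t)$ lie in $[A^-t^{\bg},A^+t^{\bg}]$. Choosing sequences along which $v/u$ tends to $A^+$ and to $A^-$, we obtain
\[
A^+\le\delta\Phi(A^+),\qquad A^-\ge\delta\Phi(A^-).
\]
Since $A-\delta\Phi(A)$ is strictly increasing, $A^+\le A^*\le A^-$. Hence $v/u\to A^*$, and Lemma \ref{lem:split}(iii) proves (i).

\emph{Step 2: moments of the log-return.} Let $w\le\bar w$ and $R=\varphi(w,Z)$. The positive constants $C_1,C_2,C_3$ below do not depend on $w$. Comparing $R$ with $t=0$ in the definition of $J_{H_w}$ gives $H_w(R)\ge\lambda_wZR$. Taking expectations, $\lambda_w\le v(w)/\delta\le Lu(w)/\delta$. Next compare $R$ with $t:=1\wedge(\delta^2/(2LZ))^{1/\gamma}$. By \eqref{Hlower},
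\[
H_w(R)\ge H_w(t)-\lambda_wZt\ge u(w)\Big(\delta t^{\bg}-\frac L\delta Zt\Big)\ge\frac\delta2\,u(w)\,t^{\bg}.
\]
On $\{R\le1\}$, \eqref{sandwich}, \eqref{finiteslope} and \eqref{potter} give
\[
H_w(R)\le z_0wR+2Lu(w)R^{\bg/2}\le C_1u(w)R^{\bg/2}.
\]
Thus $R\ge C_2(1\wedge Z^{-2/\gamma})$. Together with $\E[R^{1/2}]\le m_{1/2}$, this implies
\begin{equation}\label{L2}
\E\big[(\log\varphi(w,Z))^2\big]\le C_3,\qquad 0<w\le\bar w .
\end{equation}
By (i) and uniform integrability, $\nu(w):=\E[\log\varphi(w,Z)]\to\tau g_0$ as $w\downarrow0$.

\emph{Step 3: the long run.} With $w_i=X_i^{\bg}$, the process
\[
N_n:=\sum_{i=1}^n\mathbf 1_{\{w_{i-1}\le\bar w\}}\big(\log R_i-\nu(w_{i-1})\big)
\]
is a martingale whose increments have second moments at most $C_3$. The H\'ajek--R\'enyi inequality for martingales (\cite{Chow60}) states that $\Pb(|N_n|\ge b_n\text{ for some }n)\le\sum_n\E[(N_n-N_{n-1})^2]/b_n^2$ for any positive nondecreasing sequence $(b_n)$. Hence, for all $b,\eta>0$,
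\begin{equation}\label{chow}
\Pb\big(|N_n|\ge b+\eta n\text{ for some }n\big)\le\frac{C_3}{\eta b}.
\end{equation}
In particular, $N_n/n\to0$ almost surely. On $\{X_n\to0\}$, the indicators are eventually equal to one and $\nu(w_{i-1})\to\tau g_0$. This proves (ii) and the first part of (iii).

Let $g_0<0$. Choose $\eta>0$ and $x_1\le\bar w^{1/\bg}$ such that $\nu\le-2\eta$ on $(0,x_1^{\bg}]$. For $x<x_1$, take $b=\log(x_1/x)$. Outside the event in \eqref{chow}, induction gives $\log X_n\le\log x_1-\eta n$ for all $n$. So $\Pb(X_n\to0)\ge1-C_3/(\eta b)$, which tends to $1$ as $x\downarrow0$. For general $x$, recall that $\varphi(x^{\bg},z)\to0$ as $z\to\infty$. Hence $X_1$ is arbitrarily small with positive probability, and the Markov property of $(X_n)$ completes the proof.
\end{proof}

\begin{rem}
By (i) and dominated convergence, the claim $(\varphi(w,Z)-s^*R^\circ)_+$ tends to zero in probability while its price tends to $1-s^*$. This is the long shot bought in each period. Expanding \eqref{sstar} around $s^*=1$ shows that
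\[
g_0\sim-\sqrt{\frac{2(\rho-\zeta(1-\gamma))}{\gamma(1-\gamma)\,\tau}}\qquad\text{as }\tau\downarrow0 .
\]
Under the hypotheses of Theorem \ref{thm:BS}, sufficiently frequent evaluation therefore always makes extinction possible. Passing from the difference of \cite{TZ23} to a ratio with $0<\gamma<1$ excludes bankruptcy at a finite date, but not eventual ruin.
\end{rem}

\section{Sharpness of the Growth Bound and of the Survival Condition}\label{sec:sharp}

In this section, $g^*$ is a given real number. For $\alpha_0=\alpha_\infty=\alpha$ and $\rho\le\alpha\bg g^*$, the two bounds in \eqref{bound} coincide, so only the opposite case needs attention.

\begin{thm}\label{thm:sharp}
\emph{(i)} Let $U(p)=p^\alpha/\alpha$ with $\alpha\in(-\infty,0)\cup(0,1)$ and $\rho>\alpha\bg g^*$. For every $\eta>0$, there is a market satisfying Assumption \ref{ass:market}, with Kelly rate $g^*$ and finite value function, in which an optimal wealth process satisfies $\lim_nT_n^{-1}\log X_n<\ug_\alpha+\eta$ almost surely.

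\emph{(ii)} Suppose that $(1-\gamma)(e^{g^*\tau}-1)<e^{\rho\tau}-1$. Consider the unconstrained one-stock Black--Scholes market with Sharpe ratio $\vartheta>0$ and interest rate $r=g^*-\vartheta^2/2$. For all small $\vartheta$, we have $\rho>\zeta(1-\gamma)$ and $g_0<0$, and $g_0\to\ug_1$ as $\vartheta\downarrow0$. For such $\vartheta$, for every $U\in\mathcal H$ satisfying \eqref{finiteslope} and every $x>0$, the optimal wealth tends to zero at the rate $g_0$ with positive probability.

\emph{(iii)} In each market of \emph{(ii)} with such a $\vartheta$, the optimal wealth for $U(p)=p^\alpha/\alpha$ tends to zero almost surely if $\alpha<1$ is close enough to $1$.
\end{thm}

\begin{proof}
(i) Let $E_1,E_2,\dots$ be independent events of probability $\eps$, with $E_i$ revealed at $T_i$. Let $\mathcal R$ consist of the sequences
\[
R_i=s_i\,b_0\,\mathbf 1_{E_i^c}+(1-s_i)\,b_1\,\mathbf 1_{E_i},
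\]
where $s_i\in[0,1]$ is $\mathcal F_{T_{i-1}}$-measurable. Assumption \ref{ass:market} holds with $G$ given by $s_i=1-\eps$. Fix $k\in(1,1/\bg)$ and put $b_1:=\eps^{-k/\alpha}$. Define $b_0$ by
\[
(1-\eps)\log((1-\eps)b_0)+\eps\log(\eps b_1)=g^*\tau .
\]
Then the Kelly rate is $g^*$, and $b_0\to e^{g^*\tau}$ as $\eps\downarrow0$.

Put $M_q(s):=(1-\eps)(sb_0)^q+\eps((1-s)b_1)^q$. Summing a geometric series, the constant strategy $s$ has the value $\frac1\alpha x^{\alpha\bg}\delta\eps^{1-k}\Gamma_\eps(s)$, where
\[
\Gamma_\eps(s):=\frac{\eps^{k-1}M_\alpha(s)}{\big(1-\delta M_{\alpha\bg}(s)\big)_+}
=\frac{(1-s)^\alpha+\eps^{k-1}(1-\eps)(sb_0)^\alpha}{\big(1-\delta(1-\eps)(sb_0)^{\alpha\bg}-\delta\eps^{1-k\bg}(1-s)^{\alpha\bg}\big)_+}.
\]
This is a continuous function from $[0,1]$ to $[0,\infty]$. Whenever $\eps\to0$ and $s'\to s$, we have
\[
\Gamma_\eps(s')\to\Gamma_0(s):=\frac{(1-s)^\alpha}{\big(1-\delta(se^{g^*\tau})^{\alpha\bg}\big)_+}.
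\]
For $\alpha<0$ and $s\in\{0,1\}$, the limit is infinite because the numerator is at least $(1-s')^\alpha$ and the denominator is at most $(1-\delta(1-\eps)(s'b_0)^{\alpha\bg})_+$. In all other cases the convergence is immediate.

Since $\rho>\alpha\bg g^*$, the denominator of $\Gamma_0$ is positive near $s=1$. For $\alpha>0$, we have $\Gamma_0(1)=0$ and $\Gamma_0'(0+)=\infty$. For $\alpha<0$, $\Gamma_0$ is infinite at both ends of the interval on which it is finite. In either case, every maximizer of $\Gamma_0/\alpha$ is an interior critical point, and so it solves
\[
\delta\big(se^{g^*\tau}\big)^{\alpha\bg}\Big(\gamma+\frac{\bg}{s}\Big)=1 .
\]
By Lemma \ref{lem:rate}, the only solution in $(0,1)$ is $s_0:=e^{(\ug_\alpha-g^*)\tau}$. Consequently, maximizers $s_\eps$ of $\Gamma_\eps/\alpha$ converge to $s_0$, and $A:=\delta\eps^{1-k}\Gamma_\eps(s_\eps)$ is finite for small $\eps$.

We check that the constant strategy $s_\eps$ is optimal among all strategies. By its definition,
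\[
\frac\delta\alpha\big(M_\alpha(s)+AM_{\alpha\bg}(s)\big)\le\frac A\alpha,\qquad s\in[0,1].
\]
Iterating this inequality along any admissible strategy gives
\[
\E\bigg[\sum_{i=1}^n\delta^iU(P_i)\bigg]+\frac A\alpha\,\delta^n\,\E\big[X_n^{\alpha\bg}\big]\le\frac A\alpha\,x^{\alpha\bg}.
\]
For $\alpha>0$, the second term is nonnegative. For $\alpha<0$, it tends to zero by admissibility, because $\E[P_{n+1}^\alpha]\ge\min_sM_\alpha(s)\,\E[X_n^{\alpha\bg}]$ and $\min_sM_\alpha(s)>0$. Thus $V(x)=Ax^{\alpha\bg}/\alpha$, and $s_\eps$ is optimal. By the law of large numbers, its growth rate is
\[
\frac1\tau\Big((1-\eps)\log(s_\eps b_0)+\eps\log((1-s_\eps)b_1)\Big)\longrightarrow g^*+\frac{\log s_0}\tau=\ug_\alpha\qquad\text{as }\eps\downarrow0 .
\]

(ii) By the convexity of $\psi$, we have $\bg g^*\le\psi(g^*)<\rho$. As $\vartheta\downarrow0$, $\zeta(\bg)\to\bg g^*$, so $\rho>\zeta(\bg)$ for small $\vartheta$. By \eqref{sstar}, $s^*$ converges to the root $s\in(0,1)$ of $s^\gamma=\delta e^{\bg g^*\tau}(\bg+\gamma s)$. By \eqref{g0}, $g_0\to g:=g^*+\tau^{-1}\log s$. Substituting $s=e^{(g-g^*)\tau}$ turns the equation for $s$ into \eqref{ramsey} with $\alpha=1$. Hence $g=\ug_1$, which is negative by Lemma \ref{lem:rate}. The last claim is Theorem \ref{thm:BS}.

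(iii) We may take $U(p)=p^\alpha$. Proposition \ref{prop:fixed} applies, and by homogeneity
\[
u(w)=m_\alpha w^\alpha,\qquad v(w)=A_\alpha m_\alpha w^\alpha,\qquad \delta\le A_\alpha\le L .
\]
The optimal returns $R_i=\varphi_\alpha(Z_i)$ do not depend on wealth, so they are i.i.d. Let $\alpha_k\uparrow1$, and put
\[
F_k(t):=t^{\alpha_k}/m_{\alpha_k},\qquad Q_k(t):=A_{\alpha_k}t^{\alpha_k\bg}.
\]
Since $\vartheta>0$, we have $m_{\alpha_k}\to\infty$. So Lemma \ref{lem:split} applies, with $\delta S_k=A_{\alpha_k}$. Every limit point $A$ of $(A_{\alpha_k})$ satisfies $A=\delta\Phi(A)$. Hence $A_{\alpha_k}\to A^*$, and $\varphi_{\alpha_k}(Z)\to s^*R^\circ$ in probability. The positive parts of $\log\varphi_\alpha(Z)$ are uniformly integrable by \eqref{moments}, so Fatou's lemma gives
\[
\limsup_{\alpha\uparrow1}\E[\log\varphi_\alpha(Z)]\le\tau g_0<0 .
\]
The law of large numbers completes the proof.
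\end{proof}

\begin{rem}
If $g^*>0$ and $\vartheta$ is small, then $r>0$ and $\rho>\zeta(\alpha(1-\gamma))$ in (iii). The example then satisfies the standing assumption of \cite{WYY24b}, with $h\equiv1$ and $K=\mathbb R$. In (i), the rare event carries a very large gain when $\alpha>0$. When $\alpha<0$, it is a crash that hits every portfolio, and we do not claim sharpness for $\alpha<0$ among markets with a nonnegative interest rate.
\end{rem}

\section{Numerical Illustrations}\label{sec:num}

Take the Black--Scholes model with $r=0.03$, $\vartheta=0.2$ and $\tau=1$, so that $g^*=0.05$. Condition \eqref{survival} holds when $\rho$ is below about $0.040$ for $\gamma=0.2$, below $0.025$ for $\gamma=0.5$, and below $0.010$ for $\gamma=0.8$. A strongly relative criterion thus guarantees survival only for a very patient manager.

For $\gamma=0.8$ and $\rho=0.1$, we have $\zeta(1-\gamma)=0.011$, and \eqref{sstar} gives $s^*\approx0.38$. In the limit of small wealth, about $62\%$ of the fund is spent on long shots each year. The exact rate of extinction is $g_0\approx-0.919$, while the bound that uses only $g^*$ is $\ug_1\approx-0.923$. So Theorem \ref{thm:main} can be nearly exact at an ordinary Sharpe ratio. These figures describe the limit as wealth tends to zero, and we have not estimated how small the fund must be for them to apply.

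\appendix
\section{Technical Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:static}}\label{app:static}

Maximizers exist because $H$ is continuous and sublinear. If $t$ and $t'$ are maximizers for $z<z'$, adding the two optimality inequalities gives $t\ge t'$. Hence $J_H$ is nonincreasing, and outside a countable set of values of $z$ it is continuous and is the only maximizer. From $zJ_H(z)\le H(J_H(z))\le C(1+J_H(z)^q)$ we get
\[
J_H(z)\le 2C/z+(2C/z)^{1/(1-q)} .
\]
Moreover, $J_H(0+)=\infty$. Indeed, if $J_H\le M$, then $H(M)\ge H(t)-zt$ for all $t$ and $z$, so $H$ would attain its supremum at $M$.

The variable $Z$ has no atoms and has moments of all real orders. By dominated and monotone convergence, $\chi$ is continuous, $\chi(0+)=\infty$ and $\chi(\infty)=0$. If $\chi(\lambda)=\chi(\lambda')$ with $\lambda<\lambda'$, then $J_H(\lambda z)=J_H(\lambda'z)$ for almost all $z>0$. The monotone function $J_H$ would then be constant, which it is not. So $\chi$ is strictly decreasing.

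Let $\lambda=\chi^{-1}(b)$ and $\hat R=J_H(\lambda Z)$. For any $R\ge0$ with $\E[ZR]\le b'$, taking expectations in $H(R)\le H(\hat R)+\lambda Z(R-\hat R)$ gives
\[
\E[H(R)]\le\E[H(\hat R)]+\lambda(b'-b).
\]
With $b'=b$, this proves optimality. Equality forces $R$ to be a pointwise maximizer, so $R=\hat R$ almost surely. With general $b'$, it shows that the value has a supporting line of slope $\chi^{-1}(b)$ at every $b>0$. The value is therefore concave, and it is differentiable because $\chi^{-1}$ is continuous. \qed

\subsection{Proof of Lemma \ref{lem:split}}\label{app:split}

(i) Fix $s\in[0,1]$, and choose $\tilde R^{(k)}\in\mathcal B$ with $\E[F_k((1-s)\tilde R^{(k)})]\to1-s$. The variable $sR^\circ+(1-s)\tilde R^{(k)}$ lies in $\mathcal B$. By monotonicity and Fatou's lemma,
\[
\liminf_kS_k\ge1-s+\liminf_k\E[Q_k(sR^\circ)]\ge1-s+Am\,s^{\bg}.
\]

(ii) Fix $M\ge1$. The functions involved are nondecreasing, and the limiting bounds are continuous. Hence $\sup_{R\in\mathcal B}\E[F_k(bR)]\to b$ uniformly in $b\in[0,1]$, and $\sup_{t\le M}(Q_k(t)-At^{\bg})_+\to0$. Below, $o(1)$ refers to $k\to\infty$ and is uniform in $R\in\mathcal B$.

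For $R\in\mathcal B$, put $R_M:=R\mathbf 1_{\{R\le M\}}$ and $s:=\E[ZR_M]$. The price of $R-R_M$ is at most $1-s$, and $F_k(R)\le F_k(M)+F_k(R-R_M)$. So
\[
\E[F_k(R)]\le1-s+o(1).
\]
By \eqref{moments}, $\E[R^{\bg}\mathbf 1_{\{R>M\}}]\le m_{1-\gamma/2}M^{-\gamma/2}$. With $L':=2Lm_{1-\gamma/2}$, this gives
\[
\E[Q_k(R)]\le A\,\E[R_M^{\bg}]+L'M^{-\gamma/2}+o(1).
\]
Adding the two estimates, we obtain
\begin{equation}\label{splitbound}
\E[F_k(R)+Q_k(R)]\le1+\E\big[AR_M^{\bg}-ZR_M\big]+L'M^{-\gamma/2}+o(1).
\end{equation}
Since $\E[R_M^{\bg}]\le ms^{\bg}$, the first two terms on the right add up to at most $\Phi(A)$. Let $k\to\infty$ and then $M\to\infty$.

(iii) The strictly concave function $t\mapsto At^{\bg}-Zt$ has the maximizer
\[
R_*:=(\bg A/Z)^{1/\gamma}=(\bg Am)^{1/\gamma}R^\circ .
\]
Its price $(\bg Am)^{1/\gamma}$ is less than one and is the maximizer in the definition of $\Phi(A)$. Hence $\Phi(A)=1+\E[AR_*^{\bg}-ZR_*]$. Put
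\[
\Theta(t):=\big(AR_*^{\bg}-ZR_*\big)-\big(At^{\bg}-Zt\big)\ge0 .
\]
By (i) and \eqref{splitbound}, $\limsup_k\E[\Theta(R^{(k)}_M)]\le L'M^{-\gamma/2}$. For $\eta>0$, the variable $\Theta_\eta:=\inf\{\Theta(t):t\ge0,\ |t-R_*|\ge\eta\}$ is almost surely positive. For any $\eps>0$, Markov's inequality gives
\[
\Pb\big(|R^{(k)}-R_*|\ge\eta\big)\le m_{1/2}M^{-1/2}+\Pb(\Theta_\eta\le\eps)+\frac1\eps\,\E\big[\Theta(R^{(k)}_M)\big].
\]
Letting $k\to\infty$, then $M\to\infty$ and finally $\eps\downarrow0$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Algoet and Cover(1988)]{AC88}
P.~H. Algoet and T.~M. Cover (1988). Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. \emph{Annals of Probability}, 16, 876--898.

\bibitem[Bao et~al.(2026)]{BSY26}
S.~Bao, X.~Shi and C.~Yang (2026). Periodic performance evaluation, rebalancing costs, and fund risk taking. arXiv:2612.39081.

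\bibitem[Blume and Easley(2006)]{BE06}
L.~Blume and D.~Easley (2006). If you're so smart, why aren't you rich? Belief selection in complete and incomplete markets. \emph{Econometrica}, 74, 929--966.

\bibitem[Carpenter(2000)]{Carpenter00}
J.~N. Carpenter (2000). Does option compensation increase managerial risk appetite? \emph{Journal of Finance}, 55, 2311--2331.

\bibitem[Chamberlain and Wilson(2000)]{CW00}
G.~Chamberlain and C.~A. Wilson (2000). Optimal intertemporal consumption under uncertainty. \emph{Review of Economic Dynamics}, 3, 365--395.

\bibitem[Chow(1960)]{Chow60}
Y.~S. Chow (1960). A martingale inequality and the law of large numbers. \emph{Proceedings of the American Mathematical Society}, 11, 107--111.

\bibitem[Cvitani\'c and Karatzas(1992)]{CK92}
J.~Cvitani\'c and I.~Karatzas (1992). Convex duality in constrained portfolio optimization. \emph{Annals of Applied Probability}, 2, 767--818.

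\bibitem[Guasoni and Ob{\l}\'oj(2016)]{GO16}
P.~Guasoni and J.~Ob{\l}\'oj (2016). The incentives of hedge fund fees and high-water marks. \emph{Mathematical Finance}, 26, 269--295.

\bibitem[Kamihigashi and Roy(2007)]{KR07}
T.~Kamihigashi and S.~Roy (2007). A nonsmooth, nonconvex model of optimal growth. \emph{Journal of Economic Theory}, 132, 435--460.

\bibitem[Karatzas and Kardaras(2007)]{KK07}
I.~Karatzas and C.~Kardaras (2007). The num\'eraire portfolio in semimartingale financial models. \emph{Finance and Stochastics}, 11, 447--493.

\bibitem[Kelly(1956)]{Kelly56}
J.~L. Kelly (1956). A new interpretation of information rate. \emph{Bell System Technical Journal}, 35, 917--926.

\bibitem[Panageas and Westerfield(2009)]{PW09}
S.~Panageas and M.~M. Westerfield (2009). High-water marks: High risk appetites? Convex compensation, long horizons, and portfolio choice. \emph{Journal of Finance}, 64, 1--36.

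\bibitem[Qin et~al.(2026)]{Qin26}
Qin et al. (2026). Portfolio choice under periodic evaluation and nonconcave utility. As described in Bao et al. (2026).

\bibitem[Ramsey(1928)]{Ramsey28}
F.~P. Ramsey (1928). A mathematical theory of saving. \emph{Economic Journal}, 38, 543--559.

\bibitem[Reichlin(2013)]{Reichlin13}
C.~Reichlin (2013). Utility maximization with a given pricing measure when the utility is not necessarily concave. \emph{Mathematics and Financial Economics}, 7, 531--556.

\bibitem[Sandroni(2000)]{Sandroni00}
A.~Sandroni (2000). Do markets favor agents able to make accurate predictions? \emph{Econometrica}, 68, 1303--1341.

\bibitem[Tse and Zheng(2023)]{TZ23}
A.~S.~L. Tse and H.~Zheng (2023). Portfolio selection, periodic evaluations and risk taking. \emph{Operations Research}, 71, 2078--2091.

\bibitem[Wang et~al.(2023)]{WYY23}
W.~Wang, K.~Yan and X.~Yu (2023). Optimal portfolio with ratio type periodic evaluation under short-selling prohibition. arXiv:2311.12517.

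\bibitem[Wang et~al.(2024a)]{WYY24a}
W.~Wang, K.~Yan and X.~Yu (2024a). Optimal portfolio under ratio-type periodic evaluation in incomplete markets with stochastic factors. arXiv:2401.14672.

\bibitem[Wang et~al.(2024b)]{WYY24b}
W.~Wang, K.~Yan and X.~Yu (2024b). Optimal portfolio under ratio-type periodic evaluation in stochastic factor models under convex trading constraints. arXiv:2411.13579.

\bibitem[Xu and Shreve(1992)]{XS92}
G.-L. Xu and S.~E. Shreve (1992). A duality method for optimal consumption and investment under short-selling prohibition. II. Constant market coefficients. \emph{Annals of Applied Probability}, 2, 314--328.

\end{thebibliography}

\end{document}
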